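# COLUMN SPACES FOR WHICH THE DUAL PROCRUSTES BOUND IS EXACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Botha bounded the optimum of the orthogonal Procrustes problem for $m$ matrices of size $n\times k$ by minimizing a sum of eigenvalues. This paper asks for which column spaces the bound is attained by all matrices having those column spaces. A necessary and sufficient condition is given, assuming that no canonical correlation between two of the spaces is zero. For $m=3$ it says that one explicit $k\times k$ matrix has a nonnegative definite symmetric part. The condition can be tested in polynomial time for each fixed $m$, and testing it is co-NP-hard when $m$ and $k$ both vary. It holds whenever all squared canonical correlations exceed $1-2/\min(m,k+3)$. If they exceed $1-2/m$, then every fixed point of Ten Berge's algorithm is also a global solution. The constant $1-2/m$ is best possible for $k\ge 2^{m-2}$.

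**Key words.** orthogonal rotation, duality gap, canonical correlation, multiple eigenvalue, minimum rank

**AMS(MOS) subject classifications.** 15A18, 62H25, 90C22

**1. Introduction.** Let $A_1,\dots,A_m$, $m\ge3$, be real $n\times k$ matrices of rank $k$, and put $S_{ij}=A_i^TA_j$. The orthogonal Procrustes problem is to find the maximum $g^*$ of

$$g(Y_1,\dots,Y_m)=\sum_{i<j}\operatorname{tr}Y_i^TS_{ij}Y_j$$

over orthogonal $k\times k$ matrices $Y_i$. The algorithm of Ten Berge [12] maximizes over one $Y_i$ at a time. Shapiro and Botha [11] introduced a dual problem. For a symmetric block diagonal matrix $X=\operatorname{diag}(X_1,\dots,X_m)$, let $S(X)$ have diagonal blocks $X_i$ and off-diagonal blocks $S_{ij}$, and let $\lambda_1(X)\ge\dots\ge\lambda_{mk}(X)$ be its eigenvalues. They proved that the infimum $l^*$ of

$$l(X)=\tfrac12\Big[m\sum_{i=1}^k\lambda_i(X)-\operatorname{tr}X\Big]$$

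is at least $g^*$. They also proved that $l^*=g^*$ if some minimizer $X_0$ of $l$ satisfies

$$\lambda_k(X_0)>\lambda_{k+1}(X_0).\tag{1}$$

In their experiments these two eigenvalues often merged, while Ten Berge's algorithm appeared always to reach the global maximum.

Although the data in those experiments were pure noise, they had one special feature: the matrices were square, so they all had the same column space. This suggests asking how much the column spaces $\mathcal A_i$ of the $A_i$ decide by themselves. We call the family $\mathcal A_1,\dots,\mathcal A_m$ *exact* if $l^*=g^*$ for every choice of bases, that is, for the data $A_1G_1,\dots,A_mG_m$ with arbitrary nonsingular $G_i$. Which families are exact?

The number $l^*$ is the value of the usual semidefinite relaxation (Won, Zhou, and Lange [14]). The tightness theorems of Ling [5], [6] and of Won, Zhang, and Zhou [13] assume a common signal perturbed by sufficiently small noise. Such hypotheses are lost when the $A_i$ are multiplied by unrelated matrices $G_i$.

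Two cases of our question can be read from other literatures. For $n=k$, exactness amounts to the fact that optimal couplings of nondegenerate Gaussian laws are given by linear maps [1], [2]. For $k=1$, the relevant result is a theorem of Shapiro [10] in factor analysis, related to one of Reiersøl [9]. It concerns the nonnegative definite matrices with a prescribed irreducible off-diagonal part. They all have nullity at most one if and only if sign changes of rows and corresponding columns make the off-diagonal entries nonpositive. Ning, Georgiou, Tannenbaum, and Boyd [7] give a proof, and a sufficient condition for complex matrices. We know of no earlier characterization for $k\times k$ blocks.

In §2 we characterize the exact families for all $m$, $n$, and $k$, assuming that the $S_{ij}$ are nonsingular. This gives a block version of Shapiro's theorem, in closed form when $m=3$. In §3 we bound, from both sides, the canonical correlation needed to force exactness, and determine it for $k\ge2^{m-2}$. In §4 we study the complexity of the criterion, and in §5 we return to the experiments of [11].

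**2. Exact families.** We write $\succeq$ for the Loewner order, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm. We shall use the semidefinite form of the dual problem (cf. [14]):

$$2l^*=\max\{\operatorname{tr}S(0)U:\ U\succeq0,\ U_{ii}=I_k\}=\min\{-\operatorname{tr}X:\ S(X)\preceq0\}.\tag{2}$$

To verify (2), note that both programs are strictly feasible. Hence they have a common value, both attain it, and an optimal pair satisfies $S(X)U=0$. A feasible $U$ has $0\preceq U\preceq mI$ and $\operatorname{tr}U=mk$, so Ky Fan's inequality gives $\operatorname{tr}S(0)U\le2l(X)$ for every $X$. A feasible $X$ has $2l(X)\le-\operatorname{tr}X$. This proves (2) and shows that every optimal $X$ minimizes $l$. It also shows that $l^*$, like $g^*$, is continuous in the data and is unaffected by deleting zero matrices from the data.

A change of bases acts on the matrices $S(X)$ by a block diagonal congruence. In particular, the assumption

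$$S_{ij}\text{ is nonsingular for all }i\ne j\tag{3}$$

depends only on the spaces. It says that no canonical correlation between two of them is zero, and it holds generically.

Call vectors $a_i$, $i\in J$, with $|J|\ge2$, *coherent* if

$$\sum_{i<j}(a_i^Ta_j)(t_i-t_j)^2>0\quad\text{for every nonconstant }t\in\mathbb R^J.\tag{4}$$

Coherent vectors are nonzero, and vectors with positive pairwise inner products are coherent. Condition (4) says that, in the one-column problem with data $a_i$, the dual certifies the signs $(1,\dots,1)$ with a simple largest eigenvalue.

**THEOREM 1.** *Under assumption* (3) *the following are equivalent.*

(i) *The family $\mathcal A_1,\dots,\mathcal A_m$ is exact.*

(ii) *For every choice of bases, $l$ has a minimizer satisfying* (1).

(iii) *Every nonpositive definite matrix $S(X)$ has nullity at most $k$.*

(iv) *There are no coherent vectors $a_i\in\mathcal A_i$, $i\in J\subseteq\{2,\dots,m\}$, whose sum is orthogonal to $\mathcal A_1$.*

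*Proof.* We use a standard identity. Suppose that $L$ is symmetric with off-diagonal blocks $-S_{ij}$, and that $Lx=0$. Put $a_i=A_ix_i$, and let $x(t)$ have blocks $t_ix_i$. Since $x_i^TL_{ii}x_i=\sum_{j\ne i}a_i^Ta_j$, we have

$$x(t)^TLx(t)=\sum_{i<j}(a_i^Ta_j)(t_i-t_j)^2.\tag{5}$$

(iv) ⇒ (iii). Suppose that $L=-S(X)\succeq0$ has nullity greater than $k$. Then it has a nonzero null vector $x$ with $x_1=0$. Choose one for which $J=\{i:x_i\ne0\}$ is minimal. The first block row of $Lx=0$ reads $\sum_{j\in J}S_{1j}x_j=0$. Thus $\sum_{j\in J} a_j\perp\mathcal A_1$, and $|J|\ge2$ by (3).

The form (5) is nonnegative. If it vanished at some $t$ that is nonconstant on $J$, then $x(t)-t_jx$, for any $j\in J$, would be a nonzero null vector with smaller support. Hence the $a_j$ are coherent.

(iii) ⇒ (ii). Property (iii) does not depend on the bases. Let $(X_0,U)$ be an optimal pair in (2). Since $\operatorname{rank}U\ge k$ and $S(X_0)U=0$, the nullity of $S(X_0)$ is exactly $k$. This gives (1).

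(ii) ⇒ (i). This is the result of [11] quoted above.

(i) ⇒ (iv). Suppose that $a_i=A_ix_i$, $i\in J$, are coherent with sum orthogonal to $\mathcal A_1$. By continuity it suffices to find $G_i$, possibly singular, for which the data $A_iG_i$ have $l^*>g^*$. Taking $G_i=0$ for $i\notin J\cup\{1\}$, we may assume that $J=\{2,\dots,m\}$. Let $x$ have blocks $x_2,\dots,x_m$.

Since all $x_i\ne0$, we can choose symmetric diagonal blocks so that the matrix $L_0$ with off-diagonal blocks $-S_{ij}$, $i,j\in J$, satisfies $L_0x=0$. Let $\Pi$ be block diagonal, its $i$th block being the orthogonal projector onto $x_i^\perp$. The kernel of $\Pi$ consists of the vectors $x(t)$. By (4) and (5), $L_0$ is positive definite on $x^\perp\cap\ker\Pi$. Finsler's lemma, applied on $x^\perp$, shows that for large $\mu$ the matrix $L_1=L_0+\mu\Pi$ is nonnegative definite with kernel spanned by $x$.

Put $B=[S_{12},\dots,S_{1m}]$, so that $Bx=0$. With $L_1^+$ the pseudoinverse, define

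$$L=\begin{bmatrix}BL_1^+B^T&-B\\-B^T&L_1\end{bmatrix},\qquad V=\begin{bmatrix}I_k&0\\L_1^+B^T&x\end{bmatrix}.$$

The quadratic form of $L$ at $(v,y)$ equals that of $L_1$ at $y-L_1^+B^Tv$. Hence $L\succeq0$, and the $k+1$ columns of $V$ are a basis of $\ker L$. Write the $k\times(k+1)$ blocks of $V$ in polar form, $V_i=G_iR_i$, where $G_i=(V_iV_i^T)^{1/2}$ and $R_iR_i^T=I_k$.

We claim that the data $A_iG_i$ have $l^*>g^*$. Let $G=\operatorname{diag}(G_1,\dots,G_m)$ and $c=\sum_i\operatorname{tr}G_iL_{ii}G_i$. For any matrix $Z$ whose blocks satisfy $Z_iZ_i^T=I_k$,

$$\sum_{i\ne j}\operatorname{tr}Z_i^TG_iS_{ij}G_jZ_j=c-\operatorname{tr}(GZ)^TL(GZ).$$

Taking $Z_i=R_i$ and $U=ZZ^T$ in (2) gives $2l^*\ge c$. So if $g^*=l^*$, there are orthogonal matrices $Y_i$, stacked into $Y$, with $LGY=0$. Then $GY=VC$ for some $(k+1)\times k$ matrix $C$. The matrix $H=I_{k+1}-CC^T$ is nonzero, and

$$V_iHV_i^T=G_i^2-G_iY_iY_i^TG_i=0\quad\text{for all }i.$$

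For $i=1$ this says that $H=eh^T+he^T$, where $e$ is the last coordinate vector and $h\neq0$. For $i\ge2$ it then says that $x_i(V_ih)^T+(V_ih)x_i^T=0$, whence $V_ih=0$. The second block row of $LVh=0$ now reads $S_{21}V_1h=0$, so $V_1h=0$ by (3). Thus $Vh=0$, contradicting $h\neq0$. □

Notice that the distinguished space in (iv) may be any member of the family. Also, when (iv) fails, the duality gap is positive on a nonempty open set of bases.

The next result makes the criterion explicit for three matrices. It uses the matrix $S(0)$, whose inertia does not depend on the bases.

**THEOREM 2.** *Assume* (3). *If $\lambda_{k+1}(0)\le0$, the family is exact. For $m=3$ this condition is also necessary, and it is equivalent to*

$$K+K^T\succeq0,\qquad\text{where } K=S_{12}S_{32}^{-1}S_{31}.\tag{6}$$

*Proof.* Write

$$S(0)=\begin{bmatrix}0&B\\B^T&S'\end{bmatrix},$$

where $B=[S_{12},\dots,S_{1m}]$ has full row rank. Then $S(0)$ is congruent to the direct sum of a matrix with eigenvalues $\pm1$, each $k$ times, and the restriction of $S'$ to $\ker B$. Hence $\lambda_{k+1}(0)>0$ if and only if some vectors $a_i\in\mathcal A_i$, $i\ge2$, with sum orthogonal to $\mathcal A_1$, satisfy $\sum_{i\ne j}a_i^Ta_j>0$.

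This last sum is the trace of the quadratic form in (4). It is therefore positive for coherent vectors (extended by zeros outside $J$), which proves sufficiency. For two vectors its positivity is the same as coherence, which proves necessity when $m=3$.

Finally, for $m=3$ the kernel of $B$ is parametrized by $x_2=S_{12}^{-1}v$, $x_3=-S_{13}^{-1}v$, and then $a_2^Ta_3=-v^TK^{-1}v$. The symmetric parts of $K$ and $K^{-1}$ are congruent, and (6) follows. □

For $k=1$, condition (6) is the sign condition of Shapiro's theorem. For $n=k$ it always holds, since then $K=A_1^TA_1$.

With strict inequality, the eigenvalue condition also controls the primal algorithm. By a *fixed point* of Ten Berge's algorithm we mean a family $Y_1,\dots,Y_m$ at which $g$ cannot be increased by changing a single $Y_i$. Whenever the iterates converge, their limit is a fixed point.

**THEOREM 3.** *If $\lambda_{k+1}(0)<0$, then for every choice of bases every fixed point is a global maximizer of $g$. The maximizer is unique up to a common orthogonal right factor, $l^*=g^*$, and* (1) *holds at a minimizer of $l$.*

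*Proof.* At a fixed point each matrix $\sum_{j\ne i}S_{ij}Y_jY_i^T$ is symmetric and nonnegative definite. Let $X_0$ have the negatives of these matrices as its blocks. Then $S(X_0)Y=0$ and $S(X_0)\preceq S(0)$. So zero is an eigenvalue of $S(X_0)$ of multiplicity at least $k$, while $\lambda_{k+1}(X_0)<0$. It follows that $\lambda_1(X_0)=\dots=\lambda_k(X_0)=0$ and $l(X_0)=-\frac12\operatorname{tr}X_0=g(Y)$.

For any orthogonal family $Z$ we have $g(Z)=g(Y)+\frac12\operatorname{tr}Z^TS(X_0)Z$. Thus $Z$ is a maximizer only if $Z=YQ$, where $Q=Y_1^TZ_1$. □

**3. Canonical correlations.** Let $P_i$ be the orthogonal projector onto $\mathcal A_i$. Let $\rho$ be the smallest canonical correlation between two of the spaces, and put

$$s^2=1-\rho^2=\max_{i,j}\|P_i-P_j\|^2 .$$

Thus $s$ is the sine of the largest principal angle, and (3) means that $\rho>0$. With orthonormal bases and $A=[A_1,\dots,A_m]$ we have $S(0)+I=A^TA$ and $\sum_iP_i=AA^T$. Hence the hypothesis of Theorem 3 says that $\sum_iP_i$ has at most $k$ eigenvalues greater than or equal to one.

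**THEOREM 4.** (a) *If $s^2<2/m$, then $\lambda_{k+1}(0)<0$, so Theorem 3 applies.*

(b) *If $s^2<2/(k+3)$, the family is exact, whatever the value of $m$.*

*Proof.* For a probability vector $\pi$ put $P=\sum_i\pi_iP_i$. Then

$$P-P^2=\sum_{i<j}\pi_i\pi_j(P_i-P_j)^2\preceq\frac{s^2}{2}\Big(1-\frac1m\Big)I.\tag{7}$$

Under either hypothesis the scalar on the right is less than $1/4$. So $1/2$ is not an eigenvalue of $P$ for any $\pi$. Moving $\pi$ to a vertex of the simplex shows that exactly $k$ eigenvalues exceed $1/2$. Let $\mu\in[0,1/2)$ be the $(k+1)$th largest eigenvalue of $P$, taken to be zero if $n=k$.

(a) Take $\pi$ uniform. By (7), $\mu(1-\mu)<\frac1m(1-\frac1m)$. Hence $m\mu<1$, as required.

(b) Take orthonormal bases, and suppose that $S(X)\preceq0$ has nullity greater than $k$. Write $S(X)=A^TA-\Lambda$, where $\Lambda=I-X\succeq I$. The matrices $\Lambda^{-1/2}A^TA\Lambda^{-1/2}$ and $A\Lambda^{-1}A^T$ have the same nonzero eigenvalues. Therefore

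$$T=\sum_iT_i,\qquad T_i=A_i\Lambda_i^{-1}A_i^T,\tag{8}$$

satisfies $T\preceq I$ and has the eigenvalue one at least $k+1$ times.

Put $\tau=\operatorname{tr}T$ and $\pi_i=\tau^{-1}\operatorname{tr}T_i$. Since $T_i\preceq(\operatorname{tr}T_i)P_i$, we have $P\succeq T/\tau$, and so $\mu\ge1/\tau$. Since $P_iP_1P_i\succeq\rho^2P_i$, we also have $k\ge\operatorname{tr}P_1T\ge\rho^2\tau$. Consequently

$$\frac12>\mu\ge\frac{\rho^2}{k}>\varepsilon:=\frac{k+1}{k(k+3)}.$$

Now $(k+1)\varepsilon\le1$, so

$$\mu(1-\mu)>\varepsilon(1-\varepsilon)\ge\frac{\varepsilon k}{k+1}=\frac1{k+3}.$$

This contradicts (7). Thus (iii) of Theorem 1 holds. □

We next show that these bounds cannot be improved by much.

**THEOREM 5.** *Let $k\ge2$ and $q=\min(m-1,k)$.*

(a) *There are inexact families in $\mathbb R^{k+1}$ with $s^2$ arbitrarily close to $(2q-1)/q^2$.*

(b) *If $k\ge2^{m-2}$, there are inexact families with $s^2$ arbitrarily close to $2/m$.*

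*Proof.* Put $\beta=1/q$. Suppose that we have matrices $C_1,\dots,C_{q+1}$ with $k$ columns and a unit vector $z$ such that, with $y_i=C_i^Tz$,

$$\sum_iC_i=0,\qquad\|C_i\|\le1,\qquad C_iy_i=z,\qquad y_i^Ty_j=-\beta\quad(i\ne j).\tag{9}$$

The $y_i$ are then unit vectors with sum zero. For $0<\gamma<1$ define $t>0$, $A_i$, and $a_i$ by

$$t^2=\frac{1+q\gamma}{q+\gamma}\in(\beta,1),\qquad A_i=\begin{bmatrix}I_k\\tC_i\end{bmatrix},\qquad a_i=A_i(y_i-\gamma y_1)\quad(2\le i\le q+1).$$

If $m>q+1$, complete the family with copies of $A_1$. By (9),

$$\sum_i a_i=\begin{bmatrix}-(1+q\gamma)y_1\\t(q+\gamma)z\end{bmatrix},$$

and this vector is annihilated by $A_1^T$. For $i\ne j$,

$$a_i^Ta_j\ \ge\ -\beta+2\beta\gamma+\gamma^2+t^2(1+2\beta\gamma-\gamma^2)\ >\ 0,$$

because $\beta<t^2<1$. So the $a_i$ are coherent, and the family is inexact provided that $\rho>0$. We now choose the $C_i$ and let $\gamma\to0$, so that $t^2\to\beta$.

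(a) Let the $y_i$ be the vertices of a regular simplex on the unit sphere of $\mathbb R^q\subseteq\mathbb R^k$. Take $C_i=y_i^T$ and $z=1$. The spaces are hyperplanes with normals $(-ty_i,1)$. Hence $\rho=(1-\beta t^2)/(1+t^2)\to1-\beta>0$, and $s^2\to(2q-1)/q^2$.

(b) Here $q=m-1$. Suppose first that $k=2^{q-1}$. By the Hurwitz–Radon theorem [8] there is a linear map $C$ from $\mathbb R^q$ to the $k\times k$ matrices with $C(w)^TC(w)=|w|^2I$. Let the $C_i$ be the images of the vertices of a regular simplex on the unit sphere. They are orthogonal, and

$$C_i^TC_j+C_j^TC_i=C_iC_j^T+C_jC_i^T=-2\beta I\quad(i\neq j).$$

So (9) holds for any unit vector $z$. The canonical correlations are the singular values of $(I+t^2C_i^TC_j)/(1+t^2)$, which gives

$$s^2=\frac{2t^2(1+\beta)}{(1+t^2)^2}\longrightarrow\frac{2}{q+1}=\frac2m<1.$$

For larger $k$, adjoin the same new orthogonal directions to all the spaces. This changes neither $\rho$ nor the coherent vectors. □

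Let $\sigma(m,k)$ be the infimum of $s^2$ over inexact families, with $n$ arbitrary. For $k\ge2$ we have proved that

$$\frac{2}{\min(m,k+3)}\le\sigma(m,k)<\frac{2}{\min(m-1,k)},\qquad\text{and}\qquad\sigma(m,k)=\frac2m\ \text{ if }k\ge2^{m-2}.$$

For example, three spaces of any dimension $k\ge2$ are exact when all canonical correlations exceed $1/\sqrt3$, and no smaller number will do. We have not determined $\sigma(m,k)$ for all $m$ and $k$.

Near the threshold, every proper subfamily of the family in Theorem 5(b) is exact, by Theorem 4(a). So for general $k$ exactness cannot be checked on subfamilies of bounded size. For $k=1$, under (3), triples suffice.

The case $n=k+1$ has a counterpart in quantum information. By (8), condition (iii) then fails precisely when there are matrices $T_i\succeq0$ with ranges $\mathcal A_i$ and sum $I$. This is a strict form of *antidistinguishability* of the normals to the hyperplanes. The limiting configuration in Theorem 5(a) is the extremal equiangular one in Johnston, Russo, and Sikora [4, Example 3.3]. Part (b) shows that, for large $k$, spaces of higher codimension lose exactness at a smaller angle.

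**4. Complexity of the criterion.** Theorem 2 might suggest that exactness is always decided by an eigenvalue or a semidefinite program. The next theorem rules out any such test of polynomial cost, unless P = NP.

**THEOREM 6.** *For rational data satisfying* (3), *exactness can be decided in polynomial time for each fixed $m$. When $m$ and $k$ are both part of the input, deciding it is co-NP-hard.*

*Proof.* We use the following theorem of Grigoriev and Pasechnik [3]. Let $Q:\mathbb R^N\to\mathbb R^r$ be a quadratic map and $p$ a polynomial, both with integer coefficients. If $r$ and $\deg p$ are fixed, the existence of a real zero of $p(Q(x))$ can be decided in polynomial time.

Fix $J$ in (iv), and parametrize the rational subspace $\sum_{j\in J}S_{1j}x_j=0$. Coherence means that the first $|J|-1$ leading principal minors $\Delta_\nu$ of the form (4) are positive. These minors are polynomials in the quadratic forms $w_{ij}=x_i^TS_{ij}x_j$. Introduce new variables $u_\nu$, let $Q$ consist of the $w_{ij}$ and the $u_\nu^2$, and take $p=\sum_\nu(u_\nu^2\Delta_\nu-1)^2$. After clearing denominators, the cited theorem applies. There are fewer than $2^m$ sets $J$, so the first assertion follows.

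For the second we reduce from the NP-complete problem PARTITION. Given a vector $c$ of $N\ge2$ positive integers with sum $\Gamma$, this problem asks whether $c^T\xi=0$ for some $\xi\in\{\pm1\}^N$. Put

$$F_1=cc^T/\Gamma^2,\qquad F_\nu=e_\nu e_\nu^T-e_1e_1^T\quad(2\le\nu\le N),\qquad\delta=\frac1{16N\Gamma^2}.$$

A solution $\xi$ satisfies $\xi^TF_\nu\xi=0$ for all $\nu$. Conversely, a solution exists whenever

$$|z^TF_\nu z|\le\delta|z|^2\quad\text{for some }z\ne0\text{ and all }\nu.\tag{10}$$

Indeed, scale $z$ so that $|z|^2=N$. Then $|z_\nu^2-1|\le2N\delta$ for all $\nu$. So the nearest sign vector $\xi$ has $|c^T\xi|\le\Gamma\sqrt{N\delta}+2\Gamma N\delta<1$, and this integer is zero.

Now put

$$d=4N,\qquad m=d+1,\qquad k=dN,\qquad\alpha=\frac d{(d-1)^2},\qquad\kappa=\frac{\delta}{48d^2},\qquad\eta=\frac{\kappa^2}d .$$

Define a symmetric matrix $D=[D_{ij}]_{i,j=1}^d$ with $N\times N$ blocks by

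$$D=\frac\alpha2\bigoplus_{\nu=1}^N M\otimes F_\nu,\qquad M=\begin{bmatrix}0&0&1&-1\\0&0&-1&1\\1&-1&0&0\\-1&1&0&0\end{bmatrix}.$$

Then $\|D\|\le\alpha$, $D_{ii}=0$, and $\sum_jD_{ij}=0$. On $\mathbb R^k=\mathbb R^d\otimes\mathbb R^N$ set

$$S_{im}=S_{mi}=I,\qquad S_{ij}=I+e_ie_j^T\otimes\big((\alpha+\eta)I+D_{ij}\big)\qquad(i,j\le d,\ i\ne j).$$

These matrices are unipotent, so (3) holds, and their norms are at most $2$. They arise from rational data: for each pair $i<j$, use $k$ new rows in which $A_i$ has $I$, $A_j$ has $S_{ij}$, and the other matrices have zero.

We apply (iv) with $\mathcal A_m$ as the distinguished space. The orthogonality condition is $\sum_{i\le d}x_i=0$. With $z_i=(e_i^T\otimes I)x_i$, the inner products are

$$w_{ij}(x)=x_i^Tx_j+z_i^T\big((\alpha+\eta)I+D_{ij}\big)z_j .$$

For $z\in\mathbb R^N$, let $\hat x$ have blocks $\hat x_i=\frac d{d-1}(e_i-\frac1d\mathbf 1)\otimes z$. These blocks sum to zero, and

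$$w_{ij}(\hat x)=\eta|z|^2+z^TD_{ij}z.\tag{11}$$

If $z$ solves PARTITION, all these numbers are positive. The vectors $A_i\hat x_i$ are then coherent, and the family is inexact.

Conversely, suppose that the family is inexact. Take coherent vectors $A_ix_i$ as in (iv), extend $x$ by zeros, and normalize it so that $|x|=1$. The form (4), now in $d$ variables, is nonnegative definite. Hence its trace $\tau=\sum_{i\ne j}w_{ij}(x)$ satisfies $|w_{ij}(x)|\le\tau$.

Put $z=\frac1d\sum_iz_i$ and form $\hat x$. Using $\sum_ix_i=0$ and the properties of $D$, we find that

$$\sum_{i\ne j}x_i^Tx_j=-1,\qquad\sum_{i\ne j}z_i^Tz_j=d(d-1)|z|^2-\sum_i|z_i-z|^2,$$

$$\sum_{i\neq j}z_i^TD_{ij}z_j\le\alpha\sum_i|z_i-z|^2,\qquad x^T\hat x=|\hat x|^2=\alpha d(d-1)|z|^2 .$$

The last relation gives $|x-\hat x|^2=1-|\hat x|^2$, and in particular $|\hat x|\le1$. Since $1/\alpha\le d$, it follows that

$$0\le\tau\le-1+(1+\eta/\alpha)|\hat x|^2\le\kappa^2-|x-\hat x|^2 .$$

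Thus $|w_{ij}(x)|\le\kappa^2$ and $|x-\hat x|\le\kappa$, and consequently $|w_{ij}(\hat x)|\le\kappa^2+4\kappa$. Moreover, $|z|^2=(d-1)d^{-2}|\hat x|^2$ lies between $1/(4d)$ and $1$. By (11),

$$|z^TD_{ij}z|\le6\kappa\le24d\kappa|z|^2 .$$

Every $\frac\alpha2F_\nu$ occurs among the $D_{ij}$, so $|z^TF_\nu z|\le48d^2\kappa|z|^2=\delta|z|^2$. This is (10). Hence the family is inexact if and only if PARTITION has a solution. □

The reduction lets $k$ grow with $m$. We do not know the complexity for fixed $k\ge2$.

**5. The numerical experiments reconsidered.** The two tables in [11] treat $(m,n,k)=(8,3,3)$ and $(5,4,4)$, with independent uniformly distributed entries. Such square matrices are nonsingular with probability one. Then $s=0$ and Theorem 3 applies. The following conclusions need no new computation.

(1) There is no duality gap for these data, and a minimizer satisfying (1) exists. The reported differences between the dual and primal values, as large as $0.255$, are therefore errors of computation. This agrees with the remark in [11] that Newton's method failed to converge in those runs.

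(2) Whenever the iterates of Ten Berge's algorithm converge on such data, their limit is a global maximizer. The same holds for rectangular data with $\rho^2>1-2/m$, whatever their singular values.

(3) Merging of the $k$th and $(k+1)$th eigenvalues does not indicate a gap. For $k\ge2$, in the setting of Theorem 3, it always occurs at some minimizer. To see this, take $X_0$ and $Y$ from the proof of that theorem and a unit vector $v$, and put

$$X(t)=X_0+t\operatorname{diag}(Y_1vv^TY_1^T,\dots,Y_mvv^TY_m^T).$$

The column space of $Y$ is invariant under $S(X(t))$, with eigenvalues $t,0,\dots,0$. On its orthogonal complement the largest eigenvalue is negative at $t=0$. It tends to infinity with $t$, because the perturbation has rank $m$. Where it vanishes we have $\lambda_k=\lambda_{k+1}=0$ and $l(X(t))=l(X_0)$.

(4) A true gap requires $n>k$. By Theorem 5(a), one extra row is enough to produce a gap for every $m\ge3$ and $k\ge2$.
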